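# Learning the Source Weight in Offline Reinforcement Learning: Minimax-Optimal Domain Adaptation with Reused Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) with a small target dataset can borrow from a large but biased source, such as a simulator. Chen, Zhang, Mishra and Paternain bound the excess temporal-difference (TD) error of a Bellman update that mixes the two with a weight $\lambda$. Their best weight depends on unknown quantities, and they leave open how to learn it. Their proof also holds the current iterate fixed, although that iterate is computed from the same samples. This paper addresses both points in the tabular setting. We first prove a bias–variance bound, with leading constant one, for the iteration that reuses its samples. We then give a procedure that needs no knowledge of the dynamics gap and matches the bound of the best weight up to a factor $1+O(\varepsilon)$ and an explicit remainder. The same procedure competes, up to a necessary logarithm, with a separate weight for every state–action pair. When pairs are sampled uniformly and each is seen polylogarithmically often, it attains the exact asymptotic minimax risk, including the constant. High-probability and convergence guarantees complete the analysis.

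## 1 Introduction

Offline RL learns a policy from logged transitions, which makes it attractive when interaction is costly or unsafe. In such applications the log is usually short. A simulator can supply any number of transitions, but its dynamics differ from those of the target. The learner must therefore trade the variance of the target data against the bias of the source.

Chen et al. (2026) analyze this trade-off through a weighted TD objective. Their main theorem bounds the expected excess TD error by the largest variance and the largest dynamics gap over all state–action pairs. We study whether the best weight can be learned, whether the bound survives the reuse of samples across iterations, and whether any other method can do better.

### 1.1 Related Work

**Offline reinforcement learning with source data.** The closest work is Chen et al. (2026), whose main bound is restated in (2). It comes without a lower bound or a method for choosing the weight. Weighted source and target losses were analyzed for classification by Ben-David et al. (2010). Luo et al. (2026) study transfer fitted Q-iteration with sieve approximation and an $\ell_1$ penalty. Their setting is more general than ours, and their analysis gives each iteration a fresh block of data.

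**Reinforcement learning with an unknown dynamics gap.** Qu et al. (2024) and Lyu et al. (2025) show that a source of unknown quality cannot improve the worst-case sample complexity. The positive result of Qu et al. assumes a separated shift. Lyu et al. obtain a gap-dependent improvement on a primal–dual bound of order $(1-\gamma)^{-4}$. The main guarantees of Wu et al. (2026) take a valid bias bound as input. These three works sample the target actively. Our procedure is offline and receives no information about the gap.

**Reinforcement learning with reused samples.** Agarwal et al. (2020) decouple an empirical value function from one transition row by pinning a scalar. Li et al. (2024) apply this device to a monotone Bernstein-penalized operator. Zurek and Chen (2026) refine it by substituting the true row for the empirical one and reading the deviation as a Bellman residual in that scalar. We use these ideas, together with the total-variance argument of Azar et al. (2013), and do not claim single-domain decoupling as new. The additional difficulty with two domains is that the source bias becomes correlated with the target noise.

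**Shrinkage and model selection.** Our clipped update is a Bellman version of soft thresholding (Donoho and Johnstone, 1994). Chen, Zhang and Ye (2021) use such thresholding to combine biased and unbiased data, and a related projection appears in the online method of Li and Zhang (2026). Our validation statistic uses double sampling (Baird, 1995). For model selection in offline RL with general function classes, see Lee et al. (2022). Our lower bounds adapt the methods of Pinsker (1980) and Brown and Low (1996).

### 1.2 Main Contributions

- We prove a pair-by-pair expected performance bound for the iteration that reuses its samples. It has leading constant one, no logarithm, and a second-order term that cannot be removed (Theorem 1).
- We learn the weight. One procedure competes with the best $\lambda$ of Chen et al. (2026) and with the best pair-dependent weights (Theorem 2, the main result). Its risk can be smaller than that of every $\lambda$ by a factor of order $\sqrt N/\log N$, where $N$ is the number of target samples.
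- Under uniform sampling, we determine the exact asymptotic minimax risk and show that the procedure attains it without knowing the gap (Theorem 3).
- For the clipped update, we obtain a high-probability bound of order $|\mathcal S||\mathcal A|/N$ up to a logarithm, and a convergence neighborhood with the optimal horizon dependence in its statistical term (Theorems 4 and 5).

## 2 Learning to Balance Target and Source Datasets

Let $\mathcal X=\mathcal S\times\mathcal A$ be finite, with $m=|\mathcal X|$. The target and source domains share a known reward $r$ and a discount factor $\gamma\in(0,1)$. Their transition kernels are $P$ and $P'$, and their state–action distributions are $\mu$ and $\nu$. Put $H=1/(1-\gamma)$ and $\mathcal Q=[0,H]^{\mathcal X}$. The target dataset contains $N$ transitions, of which $N_x$ start at the pair $x$. The letter $C$ denotes absolute constants.

We treat three continuation values together:

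- *optimality:* $V_Q(s)=\max_aQ(s,a)$;
- *evaluation:* $V_Q(s)=\sum_a\pi(a|s)Q(s,a)$ for a fixed policy $\pi$;
- *frozen:* $V_Q=V_0$ for a fixed $V_0\in[0,H]^{\mathcal S}$.

Let $\mathcal BQ(x)=r(x)+\gamma P_xV_Q$. Define $\mathcal B'$ in the same way from $P'$, and $\hat{\mathcal B}$ from the empirical law $\hat P_x$ of $n_x\le N_x$ training samples at $x$. The residual, bias, noise and variance of $Q$ at $x$ are

$$
\begin{aligned}
e_x(Q)&=(Q-\mathcal BQ)(x),& b_x(Q)&=(\mathcal B'Q-\mathcal BQ)(x),\\
Z_x(Q)&=(\hat{\mathcal B}Q-\mathcal BQ)(x),& \sigma_x^2(Q)&=\operatorname{Var}_{P_x}(\gamma V_Q).
\end{aligned}
$$

The dynamics gap at $x$ is $\xi_x=\sup_{Q\in\mathcal Q}b_x(Q)^2$. It equals $\gamma^2((P'_x-P_x)V_0)^2$ in the frozen case and $\gamma^2H^2\,\mathrm{TV}(P_x,P'_x)^2$ otherwise. Our loss is

$$
\mathcal L(Q)=\sum_x\mu_x\,e_x(Q)^2 .
$$

**Weighted updates.** For $w\in[0,1]^{\mathcal X}$, with $w_x=0$ when $n_x=0$, let

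$$
T_wQ(x)=w_x\hat{\mathcal B}Q(x)+(1-w_x)\mathcal B'Q(x).
$$

By Proposition 1 of Chen et al. (2026), minimizing their $\lambda$-weighted TD objective amounts to applying $T_w$ with $n_x=N_x$ and

$$
w_x(\lambda)=\frac{(1-\lambda)N_x}{(1-\lambda)N_x+\lambda N\nu_x}.\tag{1}
$$

Throughout, $0/0=0$. Their excess TD error at step $k$ equals $\sum_x\mu_x(Q^{k+1}-\mathcal BQ^k)(x)^2$. This is $\mathcal L(Q^{k+1})$ in the frozen case with $V_0=V_{Q^k}$. Their Theorem 1 bounds its expectation by $U(\lambda)+e^{-N\mu_{\min}}\xi$, where

$$
U(\lambda)=\Big(\frac{1-\lambda}{1-\lambda+\lambda/\beta_u}\Big)^2\varsigma+\Big(\frac{\lambda}{(1-\lambda)\beta_l+\lambda}\Big)^2\xi .\tag{2}
$$

Here $\xi=\max_x\xi_x$, $\varsigma=\max_{x:N_x\ge1}\sigma_x^2/N_x$, and $\beta_l\le N_x/(N\nu_x)\le\beta_u$ on observed pairs. The factor $e^{-N\mu_{\min}}$ bounds the mass of the unobserved pairs only on average, so we read their bound as averaged over the counts.

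**A clipped update.** Fix $\delta\in(0,1)$, and set $L=\log(20mN/\delta)$ and $\kappa=18L$. Let $\hat\sigma_x^2(Q)=\operatorname{Var}_{\hat P_x}(\gamma V_Q)$. For $n_x\ge1$ define

$$
c_x(Q)=\sqrt{\frac{\kappa\hat\sigma_x^2(Q)}{n_x}+\frac{\kappa^2H^2}{n_x^2}},
$$

$$
T_{\rm c}Q(x)=\operatorname{median}\big\{\hat{\mathcal B}Q(x)-c_x(Q),\ \mathcal B'Q(x),\ \hat{\mathcal B}Q(x)+c_x(Q)\big\}.
$$

For $n_x=0$, set $T_{\rm c}Q(x)=\mathcal B'Q(x)$. This update gives the source the largest weight compatible with the target data at $x$. We write $Q_w$ and $Q_{\rm c}$ for the fixed points of $T_w$ and $T_{\rm c}$, which exist by Proposition 1.

**The procedure.** Given $\delta$ and $\varepsilon\in(0,1/10]$, set

$$
\tau=\frac{H^2}{N}\Big(\frac{\sqrt{mL}}{\varepsilon}+\frac{L}{\varepsilon^2}\Big),\qquad \mathcal X_+=\{x:N_x\ge4L/\varepsilon^2\}.
$$

1. At each $x\in\mathcal X_+$, reserve the last $2\lceil\varepsilon N_x\rceil$ samples as two equal validation blocks. Train on the other $n_x\ge(1-4\varepsilon)N_x$ samples. Elsewhere set $n_x=0$.
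2. Take every vector $w(\lambda)$, $\lambda\in[0,1]$, and every constant vector in $[0,1]^{\mathcal X}$. Round each such $w$ to $\tilde w_x=\mathbf 1\{x\in\mathcal X_+\}\lceil Nw_x\rceil/N$. The *candidates* are the functions $Q_{\tilde w}$ and $Q_{\rm c}$.
3. For a candidate $Q$, let $e'_x$ and $e''_x$ be the averages of $Q(x)-r(x)-\gamma V_Q(s')$ over the two blocks. Set $\hat{\mathcal L}(Q)=\sum_{x\in\mathcal X_+}(N_x/N)\,e'_xe''_x$.
4. Let $\hat w$ minimize $\hat{\mathcal L}(Q_{\tilde w})$. Return $\hat Q=Q_{\hat w}$ if $\hat{\mathcal L}(Q_{\hat w})+2\tau\le\hat{\mathcal L}(Q_{\rm c})$, and $\hat Q=Q_{\rm c}$ otherwise.

Each coordinate of (1) is monotone in $\lambda$. There are therefore at most $(mN+1)+(N+1)+1\le5mN$ candidates, and each is computed by value iteration.

## 3 Performance, Optimality and Convergence Guarantees

The following assumptions are in force throughout.

**Assumption 1.** The reward takes values in $[0,1]$.

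**Assumption 2.** The source kernel $P'$ and the distribution $\nu$ are known, and $\nu_x>0$ for all $x$.

**Assumption 3.** The target transitions $(x_i,s'_i)$ are i.i.d., with $x_i\sim\mu$ and $s'_i\sim P_{x_i}$, and $\mu_x>0$ for all $x$. Neither $\mu$ nor $P$ is known.

Up to an affine rescaling of the reward, this is the setting of Chen et al. (2026).

**Proposition 1.** *Each $T\in\{T_w,T_{\rm c}\}$ is a $\gamma$-contraction of $\mathcal Q$ in the supremum norm. Let $Q_T$ be its fixed point, and let $Q^{k+1}=TQ^k$ with $Q^0\in\mathcal Q$. Then the square root of the excess TD error at step $k$ is within $2\gamma^{k+1}H$ of $\mathcal L(Q_T)^{1/2}$.*

*Proof.* See Appendix A.1. ∎

It thus suffices to study fixed points. The frozen case describes a single update, and the other two cases describe the full iteration on one dataset.

**Theorem 1 (Expected Performance Bound with Reused Samples).** *Condition on the counts, and fix $w$ and $\varepsilon\in(0,1]$. For every $x$ with $n_x\ge1$,*

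$$
\mathbb E\,e_x(Q_w)^2\le(1+\varepsilon)R_x+\frac{Cw_x^2H^2}{\varepsilon^3n_x^2},
\qquad
R_x=w_x^2\,\frac{\mathbb E\sigma_x^2(Q_w)}{n_x}+(1-w_x)^2\xi_x .\tag{3}
$$

*The inequality also holds with $2R_x^{\rm it}$ in place of $R_x$, where $R_x^{\rm it}$ is obtained by replacing $\xi_x$ with $\mathbb E\,b_x(Q_w)^2$. In the frozen case, $\mathbb E\,e_x(Q_w)^2=R_x$.*

*Proof.* See Appendix A.2. ∎

The frozen identity is the decomposition behind (2). The new content of (3) is that reusing samples costs only order $n_x^{-2}$, whatever the number of states. Section 4 shows that this term is needed, and so is the factor $2$ in front of $R_x^{\rm it}$.

We now turn to the learned weight. Let $\bar\sigma_x^2\le\gamma^2H^2/4$ be the largest value of $\sigma_x^2(Q)$ over the candidates. In the frozen case it is simply $\sigma_x^2$. Define

$$
\bar\varsigma=\frac1N\sum_x\mathbb E\bar\sigma_x^2,\qquad \bar\xi=\sum_x\mu_x\xi_x,\qquad
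h_x=H\min\Big\{1,\frac{L}{\varepsilon^2N\mu_x}\Big\},\qquad \Delta=\tau+\sum_x\mu_xh_x^2 .
$$

**Theorem 2 (Expected Performance Bound with a Learned Weight).** *The output $\hat Q$ satisfies all three of the following bounds.*

*(a) For every $\lambda$, which may depend on the counts and on the unknown instance,*

$$
\mathbb E\mathcal L(\hat Q)\le(1+C\varepsilon)\,\mathbb E\sum_x\mu_x\Big[w_x(\lambda)^2\frac{\bar\sigma_x^2}{N_x}+(1-w_x(\lambda))^2\xi_x\Big]+C\Delta+3H^2\delta .
$$

*(b) Whatever the source distribution $\nu$,*

$$
\mathbb E\mathcal L(\hat Q)\le(1+C\varepsilon)\,\frac{\bar\varsigma\,\bar\xi}{\bar\varsigma+\bar\xi}+C\Delta+3H^2\delta .
$$

*(c) Pair by pair,*

$$
\mathbb E\mathcal L(\hat Q)\le(1+C\varepsilon)\sum_x\mu_x\min\Big\{\xi_x,\ \frac{CL\,\mathbb E\bar\sigma_x^2}{N\mu_x}+Ch_x^2\Big\}+3H^2\delta .
$$

*Proof.* See Appendix A.3. ∎

**Corollary 1.** *In the frozen case,*

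$$
\mathbb E\mathcal L(\hat Q)\le(1+C\varepsilon)\Big(\mathbb E\min_{\lambda\in[0,1]}U(\lambda)+e^{-N\mu_{\min}}\xi\Big)+C\Delta+3H^2\delta .
$$

*The same holds in the other two cases, with $\mathbb E[\bar\sigma_x^2\mid\text{counts}]$ in place of $\sigma_x^2$ in the definition of $\varsigma$.*

*Proof.* See Appendix A.4. ∎

Corollary 1 says that the bound of the optimal weight can be reached without knowing that weight. Parts (b) and (c) go further. When $\beta_l=\beta_u$, the minimum of $U$ is $\varsigma\xi/(\varsigma+\xi)$. Part (b) replaces both maxima by averages and needs no condition on $\beta_l$ or $\beta_u$. Part (c) charges each pair for the smaller of its bias and its variance, up to the logarithm and the term $h_x^2$. In particular, the risk never exceeds $(1+C\varepsilon)\bar\xi+3H^2\delta$.

**Remark 1.** For uniform $\mu$ and fixed $\varepsilon$, the ratio of $\Delta$ to the target-only risk scale $H^2m/N$ is $O(\sqrt{L/m}+L/m+mL^2/N)$. Hence $\Delta$ is of lower order when $m\gg L$ and $N/m\gg L^2$. At pairs seen fewer than $4L/\varepsilon^2$ times, the procedure uses the source alone. We do not claim sharp constants when such pairs carry most of the mass.

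The next result shows that the constant in (b) and the logarithm in (c) are optimal among all estimators.

**Theorem 3 (Minimax Optimality).** *Fix $\gamma$ and $|\mathcal A|$, and let $\mu$ be uniform. Let $N\to\infty$ with $m/\log N\to\infty$ and $N/(m\log^2N)\to\infty$. Put $\varsigma_*=\gamma^2H^2m/(4N)$. Let $\mathcal P(\xi_*)$ be the set of instances $(r,P,P')$, including $V_0$ in the frozen case, with $\bar\xi\le\xi_*$.*

*(a) In each of the three cases, uniformly over $\xi_*\ge N^{-2}$,*

$$
\inf_{\tilde Q}\ \sup_{\mathcal P(\xi_*)}\mathbb E\mathcal L(\tilde Q)=(1+o(1))\,\frac{\varsigma_*\xi_*}{\varsigma_*+\xi_*}.
$$

*The infimum is over all estimators, including those that know $\xi_*$. The estimator $\hat Q$ attains this value with $\delta=N^{-3}$ and an $\varepsilon$ that depends only on $m$ and $N$.*

*(b) In the frozen case, suppose an estimator satisfies*

$$
\mathbb E\mathcal L(\tilde Q)\le\Lambda\sum_x\mu_x\min\{\xi_x,H^2/(N\mu_x)\}+3H^2N^{-3}
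$$

*on every instance. Then $\Lambda\ge(\gamma^2/4-o(1))\log N$.*

*Proof.* See Appendix A.5. ∎

In this regime, Theorem 2(c) with $\varepsilon=1/10$ and $\delta=N^{-3}$ gives $\Lambda=O(\log N)$.

The last two theorems concern the clipped update. They hold for any training counts $n_x\le N$, so $T_{\rm c}$ may also be run on the whole dataset.

**Theorem 4 (Worst-Case Performance Bound).** *Condition on the counts. With probability at least $1-\delta$, every $x$ with $n_x\ge1$ satisfies*

$$
|e_x(Q_{\rm c})|\le\min\Big\{|b_x(Q_{\rm c})|,\ C\sigma_x(Q_{\rm c})\sqrt{\frac L{n_x}}+\frac{CHL}{n_x}\Big\}.\tag{4}
$$

*If $n_x=N_x$ for all $x$, then $\mathcal L(Q_{\rm c})\le\sum_x\min\{\mu_x\xi_x,\ CH^2L/N\}$ with unconditional probability at least $1-2\delta$.*

*Proof.* See Appendix A.6. ∎

For comparison, the worst-case bound of Chen et al. (2026, Theorem 3) contains a term proportional to $m/\sqrt N$ for every fixed $\lambda<1$.

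To state the convergence result, let $d$ range over the normalized discounted occupancy measures in the target of stationary deterministic policies started from any pair. Let $K$ range over the subsets of $\{x:n_x\ge1\}$, and define

$$
\Phi=\max_d\min_K\bigg\{H\sum_{x\notin K}d_x|b_x(Q_{\rm c})|+\sqrt{H^3L\sum_{x\in K}\frac{d_x}{n_x}}\bigg\}.
$$

**Theorem 5 (Convergence).** *In the optimality case, let $Q^{k+1}=T_{\rm c}Q^k$ with $Q^0\in\mathcal Q$, and let $\hat\pi$ be greedy for $Q_{\rm c}$. On the event (4),*

$$
\|Q^k-Q^*\|_\infty\le\gamma^kH+C\Phi\quad\text{for all }k,\qquad \|Q^*-Q^{\hat\pi}\|_\infty\le C\Phi .
$$

*Proof.* See Appendix A.7. ∎

If every $n_x\ge n$, then $\Phi\le\min\{H\sqrt\xi,\sqrt{H^3L/n}\}$. The second term is the target-only minimax rate of Azar et al. (2013), up to the logarithm. The corresponding term in Chen et al. (2026, Theorem 4) can be of order $H^2/\sqrt n$.

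## 4 Analytical Examples

We report no simulations. The following examples show which features of the bounds are necessary. The first two have a single action and $n$ samples at a state $x$.

**Impact of reusing samples.** Fix $M\ge1$ and $n\ge4M$. The state $x$ pays reward $1$ and returns to itself with probability $p=1-2M/n$. Otherwise it moves to an absorbing state with reward $0$. Take $P'=P$ and $w_x=1$.

If $\hat p$ is the empirical return frequency, then $Q_w(x)=1/(1-\gamma\hat p)$ and $e_x=\gamma(\hat p-p)Q_w(x)$. As $\gamma\to1$, we have $Q_w(x)/H\to\mathbf 1\{\hat p=1\}$. Hence

$$
\mathbb Ee_x^2/H^2\to p^n(1-p)^2,\qquad R_x/H^2\to p^{n+1}(1-p)/n .
$$

Since $p^n\ge e^{-4M}$, it follows that $\mathbb Ee_x^2\ge MR_x+e^{-4M}H^2/n^2$ for $\gamma$ near $1$. No constant multiple of the frozen bound is valid under reuse, and the order $H^2/n^2$ in (3) is correct.

**Impact of the definition of the gap.** Let $x$ pay reward $0$. In the target it moves with equal probability to two absorbing states, with rewards $1$ and $0$. In the source it returns to itself. The absorbing states are the same in both domains.

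Take $w_x=1/2$, and let $\hat p$ be the frequency of the rewarding state. Then $Q_w(x)=\gamma H\hat p/(2-\gamma)$. As $\gamma\to1$, both $e_x/H$ and $b_x/H$ tend to $\hat p-1/2$. Therefore

$$
\mathbb Ee_x^2/H^2\to\frac1{4n},\qquad R_x^{\rm it}/H^2\to\frac1{8n}.
$$

A gap measured only at the iterate thus costs the factor $2$ in Theorem 1.

**Impact of a single weight.** Take the frozen case with uniform $\mu=\nu$ and $N=m^2$. Under $P_x$, let $V_0$ equal $0$ or $H$ with equal probability, for every $x$. Let the source be exact except at one pair, where it always yields the value $H$.

With probability tending to one, all counts lie in $[m/2,2m]$. Here (1) reads $w_x=N_x/(N_x+t)$ for a common $t\in[0,\infty]$.

- If $t\ge m$, the inexact pair has $1-w_x\ge1/3$. Its bias contributes at least $\gamma^2H^2/(36m)$.
- If $t<m$, every $w_x\ge1/3$. The variance contributes at least $\gamma^2H^2/(72m)$.

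Every $\lambda$ chosen from the counts and the true instance therefore has risk $\Omega(\gamma^2H^2/\sqrt N)$. Theorem 2(c), with $\varepsilon=1/10$ and $\delta=N^{-3}$, gives $O(H^2\log N/N)$.

## 5 Conclusion

In tabular offline RL, the weight between a target dataset and a known source can be learned, even when the same samples are used at every iteration. The learned estimator matches the bound of the best weight up to an explicit remainder and adapts to gaps that vary across pairs. Under the conditions of Theorem 3, it is asymptotically minimax with the exact constant. Sharp adaptation with a bounded number of samples per pair remains open, as do extensions to finite source samples and to function approximation.

## Appendix A: Omitted Proofs

Given the counts, the next states are independent, and those observed at $x$ have law $P_x$. We write $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

We use Bernstein's inequality in the following form. If $n$ i.i.d. variables have variance $\sigma^2$ and lie in an interval of length $M$, then with probability at least $1-2e^{-L}$ their average is within $\sigma\sqrt{2L/n}+ML/n$ of their mean.

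We also use, for $a,b\ge0$ and $t>0$,

$$
|a-b|\le\sqrt{2bt}+t\quad\Longrightarrow\quad|\sqrt a-\sqrt b|\le2\sqrt t .\tag{5}
$$

Indeed, if $z=|\sqrt a-\sqrt b|>0$, then $\sqrt a+\sqrt b\ge\max\{\sqrt b,z\}$. Hence $z\le\sqrt{2t}+t/z$, which forces $z\le2\sqrt t$.

By these two facts and a union bound, the event

$$
\Omega_1=\big\{|\sqrt{N_x}-\sqrt{N\mu_x}|\le2\sqrt L\ \text{ for all }x\big\}
$$

has probability at least $1-\delta$.

### A.1 Proof of Proposition 1

The map $Q\mapsto V_Q$ is nonexpansive, and $r(x)+\gamma V_Q(s')\in[0,H]$. This settles $T_w$.

For $T_{\rm c}$, fix $x$ with $n=n_x\ge1$, and put $y_i=r(x)+\gamma V_Q(s'_i)$. The outer arguments of the median are the functions $\bar y\pm c_x$ of $y\in[0,H]^n$. Their partial derivatives are

$$
\frac1n\Big(1\pm\frac{\kappa(y_i-\bar y)}{n\,c_x}\Big).
$$

These are nonnegative because $c_x\ge\kappa H/n$, and they sum to one. Both functions are therefore nonexpansive in the supremum norm. All three arguments of the median are thus $\gamma$-Lipschitz in $Q$, and so is the median. The median lies between $\hat{\mathcal B}Q(x)$ and $\mathcal B'Q(x)$, hence in $[0,H]$.

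Finally, $\|Q^k-Q_T\|_\infty\le\gamma^kH$. So $Q^{k+1}-\mathcal BQ^k$ and $Q_T-\mathcal BQ_T$ differ by at most $2\gamma^{k+1}H$ in every coordinate. ∎

### A.2 Proof of Theorem 1

We need two lemmas. For $T\in\{T_w,T_{\rm c}\}$, a pair $x$ and $u\in[0,H]$, consider the contraction that outputs $u$ at $x$ and agrees with $T$ elsewhere. Let $Q^{[u]}$ be its fixed point.

**Lemma 1.** *The family $(Q^{[u]})_u$ does not depend on the samples at $x$, and $\|Q^{[u]}-Q^{[v]}\|_\infty\le|u-v|$. Moreover, $Q_T=Q^{[\hat u]}$ for $\hat u=Q_T(x)$. If $T=T_w$, then $u\mapsto V_{Q^{[u]}}(s)$ is nondecreasing and convex for every $s$.*

*Proof.* The modified operator does not use the samples at $x$. Contraction gives

$$
\|Q^{[u]}-Q^{[v]}\|_\infty\le\max\{|u-v|,\ \gamma\|Q^{[u]}-Q^{[v]}\|_\infty\},
$$

which yields the Lipschitz bound. The function $Q_T$ is a fixed point of the modified operator with $u=\hat u$, so it equals $Q^{[\hat u]}$.

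For $T=T_w$, iterate the modified operator from $0$. Maxima and nonnegative linear combinations preserve monotonicity and convexity in $u$, and so do limits. ∎

**Lemma 2.** *Let $\hat P$ be the empirical law of $n$ i.i.d. draws from a law $P$ on $\mathcal S$. Let $D_t:\mathcal S\to[0,H]$, $t\in[0,t_0]$, be pointwise continuous and nondecreasing in $t$, with $D_0=0$. For $\varepsilon\in(0,1]$,*

$$
\Big\|\sup_t\big(|(\hat P-P)D_t|-\varepsilon PD_t\big)\Big\|_2\le\frac{CH}{\varepsilon n}.
$$

*Proof.* The supremum is nonnegative, since $D_0=0$. Let $s_i$ be the draws and let $U_i$ be independent uniform variables. Set $\theta_i=\inf\{t:HU_i\le D_t(s_i)\}$, with $\inf\emptyset=\infty$. Then $\Pr(\theta_i\le t\mid s_i)=D_t(s_i)/H$.

On $[0,t_0]$, the empirical distribution function of the $\theta_i$ has the law of $F_n(PD_t/H)$, where $F_n$ is the empirical distribution function of $n$ uniform variables. By conditional Jensen, it suffices to show $\mathbb EW_0^2\le C/(\varepsilon n)^2$ for

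$$
W_0=\sup_{p\in[0,1]}\big(|F_n(p)-p|-\varepsilon p\big).
$$

Let $X(a)=\sup_{p\le\min(a,1)}|F_n(p)-p|$. We claim that $\mathbb EX(a)^6\le C(a/n)^3$ for $a\ge1/n$.

- For $a\le1/2$, apply Doob's inequality to the martingale $(F_n(p)-p)/(1-p)$. Then use Rosenthal's bound $\mathbb E|\mathrm{Bin}(n,a)-na|^6\le C((na)^3+na)$.
- For $a>1/2$, use the Dvoretzky–Kiefer–Wolfowitz inequality.

Put $a_j=2^j/(\varepsilon^2n)$ and split the range of $p$ at these points. Since $(X-c)_+^2\le X^6/c^4$ for $c>0$,

$$
\mathbb EW_0^2\le\mathbb EX(a_0)^2+\sum_{j\ge1}\frac{\mathbb EX(a_j)^6}{(\varepsilon a_{j-1})^4}\le\frac{C}{\varepsilon^2n^2}\sum_{j\ge0}2^{-j}.\qquad∎
$$

We now prove the theorem. Fix $x$ and drop it from the notation, so that $w=w_x$, $n=n_x$, $P=P_x$ and $\xi=\xi_x$. Unmarked quantities $e,Z,b,\sigma$ are evaluated at the fixed point. The fixed-point equation gives

$$
e=wZ+(1-w)b .\tag{6}
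$$

In the frozen case, $b$ is deterministic and $Z$ is centered with variance $\sigma^2/n$. This proves the stated identity. We turn to the other two cases.

**Step 1: an independent reference point.** Let $\mathcal F$ be generated by the samples at the other pairs. Define

$$
g_u(s')=u-r(x)-\gamma V_{Q^{[u]}}(s'),\qquad G(u)=Pg_u .
$$

By Lemma 1, $u\mapsto g_u(s')$ is concave with slopes in $[1-\gamma,1]$. Also $g_0\le0\le g_H$. Thus $G$ has a unique root $u^\circ\in[0,H]$, which is $\mathcal F$-measurable.

Write $g^\circ=g_{u^\circ}$, and let $Z^\circ,b^\circ,\sigma^\circ$ be evaluated at $Q^{[u^\circ]}$. Then

$$
\mathbb E[Z^\circ\mid\mathcal F]=0,\qquad \mathbb E[(Z^\circ)^2\mid\mathcal F]=(\sigma^\circ)^2/n,\qquad e=G(\hat u).
$$

Put $\rho=\|e\|_2$ and $t=\sqrt{H\rho/n}$.

**Step 2: noise and variance.** The function $D=g_{\hat u}-g^\circ$ has constant sign, and $|D|\le H$. Hence $P|D|=|e|$ and $PD^2\le H|e|$. The triangle inequality for standard deviations gives $\sigma^\circ\le\sigma+\sqrt{H|e|}$, so

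$$
\|Z^\circ\|_2\le\sqrt{\mathbb E\sigma^2/n}+t .\tag{7}
$$

Next, $Z-Z^\circ=-(\hat P-P)D$. Conditionally on $\mathcal F$, apply Lemma 2 to the families $g_{u^\circ+v}-g^\circ$ and $g^\circ-g_{u^\circ-v}$, indexed by $v\ge0$. This yields

$$
\|Z-Z^\circ\|_2\le\varepsilon\rho+\frac{CH}{\varepsilon n}.\tag{8}
$$

**Step 3: correlation between noise and bias.** We first show that

$$
(\sigma^\circ)^2\,|\hat u-u^\circ|\le H^2|e| .\tag{9}
$$

The function $g^\circ$ has mean zero and takes values in $[u^\circ-H,u^\circ]$. Therefore

$$
(\sigma^\circ)^2\le u^\circ Pg^\circ_++(H-u^\circ)Pg^\circ_-=H\,Pg^\circ_+\le H\,G(H).
$$

The last step uses $g_H\ge\max\{0,g^\circ\}$. If $u^\circ=H$, then $\sigma^\circ=0$ and (9) is trivial. It is also trivial if $\hat u=u^\circ$. Otherwise, concavity of $G$ gives

$$
\frac{G(\hat u)}{\hat u-u^\circ}\ge\frac{G(H)}{H-u^\circ}\ge\frac{(\sigma^\circ)^2}{H^2},
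$$

which is (9).

It follows that $\sigma^\circ|\hat u-u^\circ|\le\sqrt{H^3|e|}$. Also $Z^\circ=0$ almost surely on $\{\sigma^\circ=0\}$. Cauchy–Schwarz now gives

$$
\mathbb E\big[|Z^\circ|\,|\hat u-u^\circ|\big]\le\|Z^\circ/\sigma^\circ\|_2\,\sqrt{H^3\,\mathbb E|e|}\le Ht .
$$

By Lemma 1, $V_{Q^{[\hat u]}}-V_{Q^{[u^\circ]}}=\frac{\hat u-u^\circ}{H}V$ for some $V\in[0,H]^{\mathcal S}$. This $V$ equals $V_Q$ for $Q(s,a)=V(s)$. Hence $|b-b^\circ|\le\sqrt\xi\,|\hat u-u^\circ|/H$. Since $\mathbb E[Z^\circ b^\circ]=0$, we conclude that

$$
|\mathbb E[Z^\circ b]|\le\sqrt\xi\;t .\tag{10}
$$

**Step 4: conclusion.** Let $a_1=w\sqrt{\mathbb E\sigma^2/n}$ and $a_2=(1-w)\sqrt\xi$, so that $R_x=a_1^2+a_2^2$. By (7) and (10),

$$
\begin{aligned}
\|wZ^\circ+(1-w)b\|_2^2&\le(a_1+wt)^2+a_2^2+2a_2wt\\
&\le(a_1+wt)^2+(a_2+wt)^2\le\big(\sqrt{R_x}+\sqrt2\,wt\big)^2 .
\end{aligned}
$$

Combine this with (6), (8) and $\sqrt2\,t\le\varepsilon\rho+H/(2\varepsilon n)$. The result is

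$$
(1-2\varepsilon)\rho\le\sqrt{R_x}+\frac{CwH}{\varepsilon n}.
$$

Take $\varepsilon\le1/4$, square using $(a+a')^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)a'^2$, and rescale $\varepsilon$ by an absolute constant. This proves (3).

For the variant, the triangle inequality and (7) give

$$
\|wZ^\circ+(1-w)b\|_2\le a_1+(1-w)\|b\|_2+wt\le\sqrt{2R_x^{\rm it}}+wt .
$$

The remaining steps are unchanged. ∎

### A.3 Proof of Theorem 2

We use (4), whose proof in Appendix A.6 does not depend on this one.

**Step 1: counts.** On $\Omega_1$, every $x\in\mathcal X_+$ satisfies

$$
(1-\varepsilon)^2N_x\le N\mu_x\le(1+\varepsilon)^2N_x,\qquad \frac{HL}{\varepsilon^2n_x}\le Ch_x .\tag{11}
$$

Every $x\notin\mathcal X_+$ satisfies $N\mu_x\le5L/\varepsilon^2$, so $h_x\ge H/5$. At such a pair, every candidate has

$$
e_x(Q)^2=b_x(Q)^2\le\xi_x\le25h_x^2 .\tag{12}
$$

**Step 2: validation.** Condition on the counts and the training samples, which determine the candidates. For a candidate $Q$, define the following vectors indexed by $\mathcal X_+$:

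$$
f_x=\sqrt{N_x/N}\,e_x(Q),\qquad \eta'_x=\sqrt{N_x/N}\,(e'_x-e_x(Q)),\qquad \eta''_x=\sqrt{N_x/N}\,(e''_x-e_x(Q)).
$$

Set $\mathcal L_+(Q)=\sum_xf_x^2$. Then

$$
\hat{\mathcal L}(Q)-\mathcal L_+(Q)=\langle f,\eta'+\eta''\rangle+\langle\eta',\eta''\rangle .
$$

The coordinates of $\eta'$ and $\eta''$ are independent and centered. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $q=H^2/(4\varepsilon N)$. With probability at least $1-2e^{-L}$, the first inner product is therefore bounded in absolute value by $2\sqrt{qL\mathcal L_+(Q)}\le\varepsilon\mathcal L_+(Q)+qL/\varepsilon$.

For the second inner product, when $t^2q^2\le1/2$,

$$
\mathbb Ee^{t\eta'_x\eta''_x}\le\mathbb Ee^{t^2q(\eta'_x)^2/2}\le(1-t^2q^2)^{-1/2}\le e^{t^2q^2}.
$$

Apply a Chernoff bound with $|t|q=\min\{2^{-1/2},\sqrt{L/m}\}$. It gives $|\langle\eta',\eta''\rangle|\le2q(\sqrt{mL}+L)$ with probability at least $1-2e^{-L}$.

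A union bound over at most $5mN$ candidates shows that, with probability at least $1-\delta$,

$$
|\hat{\mathcal L}(Q)-\mathcal L_+(Q)|\le\varepsilon\mathcal L_+(Q)+\tau\quad\text{for every candidate }Q.\tag{13}
$$

**Step 3: selection.** Let $\Omega$ be the intersection of $\Omega_1$ with the events (4) and (13). Since $\mathcal L\le H^2$ on $\mathcal Q$, its complement contributes at most $3H^2\delta$ to the risk.

The selection rule ensures $\hat{\mathcal L}(\hat Q)\le\hat{\mathcal L}(Q_{\tilde w})+2\tau$ for every $\tilde w$. It also ensures that either $\hat Q=Q_{\rm c}$ or $\hat{\mathcal L}(\hat Q)\le\hat{\mathcal L}(Q_{\rm c})-2\tau$. On $\Omega$, (13) therefore gives

$$
(1-\varepsilon)\mathcal L_+(\hat Q)\le(1+\varepsilon)\mathcal L_+(Q_{\tilde w})+4\tau,\qquad
(1-\varepsilon)\mathcal L_+(\hat Q)\le(1+\varepsilon)\mathcal L_+(Q_{\rm c}).
$$

Using (11) and (12), we obtain for every candidate $Q$

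$$
\mathcal L(\hat Q)\le(1+C\varepsilon)\sum_{x\in\mathcal X_+}\mu_xe_x(Q)^2+\sum_{x\notin\mathcal X_+}\mu_x\xi_x+C\tau\,\mathbf 1\{Q\ne Q_{\rm c}\}.\tag{14}
$$

**Step 4: the three bounds.** Let $w$ be a constant vector, or $w(\lambda)$ with $\lambda$ a function of the counts. On $\mathcal X_+$ we have $\tilde w_x^2\le w_x^2+2/N$ and $1-\tilde w_x\le1-w_x$. On $\Omega_1$, Theorem 1 and (11) then give, for $x\in\mathcal X_+$,

$$
\mathbb E[e_x(Q_{\tilde w})^2\mid\text{counts}]\le(1+C\varepsilon)\Big[w_x^2\frac{\mathbb E[\bar\sigma_x^2\mid\text{counts}]}{N_x}+(1-w_x)^2\xi_x\Big]+Ch_x^2 .
$$

Take $Q=Q_{\tilde w}$ in (14). Its right side is nonnegative, so we may enlarge $\Omega$ to $\Omega_1$ before taking expectations. Together with (12), this proves (a).

For (b), choose the constant weight $w=\bar\xi/(\bar\varsigma+\bar\xi)$ and use $\mu_x/N_x\le(1+\varepsilon)^2/N$. Then note that $w^2\bar\varsigma+(1-w)^2\bar\xi=\bar\varsigma\bar\xi/(\bar\varsigma+\bar\xi)$.

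For (c), take $Q=Q_{\rm c}$ in (14). By (4), (11) and (12), each pair contributes at most

$$
(1+C\varepsilon)\,\mu_x\min\{\xi_x,\ CL\bar\sigma_x^2/(N\mu_x)+Ch_x^2\}.
$$

Jensen's inequality moves the expectation inside the minimum. ∎

### A.4 Proof of Corollary 1

On observed pairs, (1) gives

$$
w_x(\lambda)\le\frac{1-\lambda}{1-\lambda+\lambda/\beta_u},\qquad 1-w_x(\lambda)\le\frac{\lambda}{(1-\lambda)\beta_l+\lambda}.
$$

Given the counts, the sum in Theorem 2(a) thus has expectation at most $U(\lambda)+\xi\sum_{x:N_x=0}\mu_x$. The last sum has mean $\sum_x\mu_x(1-\mu_x)^N\le e^{-N\mu_{\min}}$. Now choose $\lambda$ to minimize $U$. ∎

### A.5 Proof of Theorem 3

Write $\psi(z)=\varsigma_*z/(\varsigma_*+z)$.

**Upper bound in (a).** Take $\delta=N^{-3}$ and $\varepsilon=\min\{1/10,\ (L/m+mL^2/N)^{1/8}\}$. Then $\varepsilon\to0$, and

$$
\omega:=\frac{\Delta}{\varsigma_*}\le\frac4{\gamma^2}\Big(\frac{\sqrt{L/m}}{\varepsilon}+\frac{L}{m\varepsilon^2}+\frac{mL^2}{N\varepsilon^4}\Big)\to0 .
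$$

Also $\bar\varsigma\le\varsigma_*$ and $H^2\delta=o(\psi(\xi_*))$.

If $\xi_*\ge\sqrt\omega\,\varsigma_*$, then $\Delta=o(\psi(\xi_*))$ and Theorem 2(b) gives the claim. Otherwise $\xi_*\le(1+\sqrt\omega)\psi(\xi_*)$, and Theorem 2(c) gives it.

**Lower bound in (a).** Fix $\eta\in(0,1/4)$ and put $z=\min\{\xi_*,\varsigma_*/\eta\}$. Then $z\to0$ uniformly in $\xi_*$, and

$$
\psi(z)\ge\frac{\psi(\xi_*)}{1+\eta},\qquad z\le(1+1/\eta)\,\psi(z).\tag{15}
$$

*Instances.* Take $j=\lceil\eta|\mathcal S|\rceil$ good states with reward $1$ and $j$ bad states with reward $0$. All of them are absorbing under every action in both domains.

The other $m'=(1-2\eta-o(1))m$ pairs have reward $0$. From such a pair $x$, the target moves to a uniform good state with probability $p_x$, and otherwise to a uniform bad state. The source does the same with probability $1/2$. In the frozen case, $V_0$ is $H$ on good states and $0$ elsewhere.

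In all three cases $\xi_x=\gamma^2H^2(p_x-1/2)^2$ at these pairs. The instance lies in $\mathcal P(\xi_*)$ whenever $p$ belongs to the Euclidean ball $\mathbb B$ with center $\frac12\mathbf 1$ and squared radius $\varrho^2=mz/(\gamma H)^2$.

*Reduction to estimating $p$.* Given $\tilde Q$, let $v_+$ and $v_-$ be the averages of $V_{\tilde Q}$ over good and bad states, and put $\Gamma=v_+-v_-$. We construct an estimator $\tilde p$ such that, for large $N$,

$$
\mathcal L(\tilde Q)\ge(1-\eta)^2\frac{\gamma^2H^2}{m}\,|\tilde p-p|^2\quad\text{for all }p\in\mathbb B.\tag{16}
$$

If $\Gamma\ge(1-\eta)H$, set $\tilde p_x=(\tilde Q(x)-\gamma v_-)/(\gamma\Gamma)$. Then $e_x=\gamma\Gamma(\tilde p_x-p_x)$, and (16) holds. This covers the frozen case, where $\Gamma=H$.

Otherwise set $\tilde p=\frac12\mathbf 1$. At an absorbing state $s$, the maximum or the $\pi$-average of the residuals over actions equals $V_{\tilde Q}(s)/H-r(s)$. Hence

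$$
\mathcal L(\tilde Q)\ge\frac jm\Big[(1-v_+/H)^2+(v_-/H)^2\Big]\ge\frac{j}{2m}(1-\Gamma/H)^2\ge\frac{\eta^3}{2|\mathcal A|}.
$$

For large $N$ this exceeds $z$, so (16) holds again. Projecting $\tilde p$ onto $\mathbb B$ preserves (16), so we assume $\tilde p\in\mathbb B$.

*Bayes risk.* Draw the $p_x$ independently from the law $\mathrm{Beta}(\alpha,\alpha)$ with variance $v=(1-\eta)\varrho^2/m$. Thus $2\alpha=(1-4v)/(4v)$. Given the counts, the Bayes risk for $p_x$ is

$$
\frac{2\alpha v}{2\alpha+N_x}\ge\frac{(1-4v)v}{1+4vN_x}.
$$

We have $\mathbb EN_x=N/m$ and $4vN/m\le z/\varsigma_*$. By Jensen's inequality,

$$
\frac{\gamma^2H^2}{m}\,\mathbb E|\tilde p-p|^2\ge\frac{m'}m(1-\eta)(1-4v)\,\psi(z).\tag{17}
$$

*Mass outside the ball.* Let $Y=|p-\frac12\mathbf 1|^2$. A symmetric Beta law has kurtosis at most $3$. Therefore $\mathbb EY\le(1-\eta)\varrho^2$, $\operatorname{Var}Y\le2\varrho^4/m$ and $\mathbb EY^2\le3\varrho^4$. Chebyshev's inequality gives $\Pr(Y>\varrho^2)\le2/(\eta^2m)$.

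Outside $\mathbb B$ we have $|\tilde p-p|^2\le4Y$. By Cauchy–Schwarz, this event contributes at most $10z/(\eta\sqrt m)$ to the left side of (17). By (15), that is $o(\psi(z))$.

Combining (15)–(17), the minimax risk is at least

$$
\Big(\frac{(1-\eta)^3(1-2\eta)}{1+\eta}-o(1)\Big)\psi(\xi_*).
$$

Letting $\eta\to0$ proves (a).

**Part (b).** Use the frozen instances above. Under instance $0$, all $p_x=1/2$. Under instance $1$, a single pair $x$ has $p_x=1/2+\theta$, where $\theta^2=m\log N/(4N)\to0$. Put $\tilde p=\tilde Q(x)/(\gamma H)$.

The assumed bound on instance $0$ gives $\mathbb E_0(\tilde p-1/2)^2\le3m/(\gamma^2N^3)$. The likelihood ratio of the two datasets has second moment $(1+4\theta^2/m)^N\le N$ under instance $0$. By Cauchy–Schwarz,

$$
|\mathbb E_1(\tilde p-1/2)|\le\frac{\sqrt{3m}}{\gamma N}=o(\theta).
$$

Therefore

$$
\mathbb E_1\mathcal L(\tilde Q)\ge(1-o(1))\frac{\gamma^2H^2\theta^2}{m}=(1-o(1))\frac{\gamma^2H^2\log N}{4N}.
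$$

The assumed bound on instance $1$ is at most $\Lambda H^2/N+3H^2N^{-3}$, and the claim follows. ∎

### A.6 Proof of Theorem 4

Fix $x$ with $n=n_x\ge1$, drop the subscript, and put $\ell=\sqrt{L/n}$.

First let $Q\in\mathcal Q$ be independent of the samples at $x$. Set $y=\gamma V_Q$ and $\tilde\sigma^2=\hat P(y-Py)^2=\hat\sigma^2+Z^2$. Apply Bernstein's inequality to $y$ and to $(y-Py)^2$, whose variance is at most $H^2\sigma^2$. Together with (5), this shows that with probability at least $1-4e^{-L}$,

$$
|Z|\le\sqrt2\,\ell\sigma+H\ell^2,\qquad|\tilde\sigma-\sigma|\le2H\ell .
$$

Hence $\hat\sigma\le\sigma+2H\ell$ and $\sigma\le\hat\sigma+|Z|+2H\ell$.

If $n\ge8L$, then $\sqrt2\,\ell\le1/2$. Substituting the bound on $\sigma$ gives $|Z|\le3\ell\hat\sigma+8H\ell^2$. If $n<8L$, the same inequality holds because $|Z|\le H$.

Apply this to the functions $Q^{[u]}$ of Lemma 1 with $T=T_{\rm c}$, for all $x$ and all $u\in\{0,H/N,\dots,H\}$. The total failure probability is at most $8mNe^{-L}\le\delta$.

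For each $x$, the function $Q_{\rm c}$ is within $H/(2N)$ of one of these functions. Passing to $Q_{\rm c}$ changes $Z$ by at most $H/N$, and changes $\sigma$ and $\hat\sigma$ by at most $H/(2N)$. Since $1/N\le\min\{\ell,\ell^2\}$, at $Q_{\rm c}$ we obtain

$$
|Z|\le3\ell\hat\sigma+12H\ell^2\le c_x\le C(\ell\sigma+H\ell^2).
$$

The fixed-point equation says that $e$ is the point of $[Z-c_x,Z+c_x]$ nearest to $b$. This interval contains $0$. Hence $|e|\le\min\{|b|,2c_x\}$, which proves (4).

Finally, let $n_x=N_x$. Since $e_x=b_x$ at unobserved pairs and $|e_x|\le H$ everywhere, (4) gives

$$
e_x^2\le\min\Big\{\xi_x,\ \frac{CH^2L}{N_x+L}\Big\}\quad\text{for all }x.
$$

On $\Omega_1$ we have $N\mu_x\le2N_x+8L$. Multiplying by $\mu_x$ and summing proves the last claim. ∎

### A.7 Proof of Theorem 5

Evaluate $e_x$, $b_x$ and $\sigma_x$ at $Q_{\rm c}$, and write $V=V_{Q_{\rm c}}$. Fix an occupancy measure $d$ with initial state $s_0$, and put $E_d=\sum_xd_x|e_x|$.

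**Total variance.** Every function $\varphi$ on states satisfies

$$
\sum_{x=(s,a)}d_x\big(\varphi(s)-\gamma P_x\varphi\big)=(1-\gamma)\varphi(s_0).\tag{18}
$$

For $x=(s,a)$, let $t_x=V(s)-\gamma P_xV$. Since $V(s)\ge Q_{\rm c}(x)$, we have $t_x\ge r(x)+e_x\ge-|e_x|$. Therefore

$$
\begin{aligned}
\sigma_x^2&\le\big[\gamma P_xV^2-V(s)^2\big]+\big[V(s)^2-(\gamma P_xV)^2\big]\\
&\le\big[\gamma P_xV^2-V(s)^2\big]+2H(t_x+|e_x|).
\end{aligned}
$$

Apply (18) to $V^2$ and to $V$. This gives $\sum_xd_x\sigma_x^2\le2H(1+E_d)$.

**Average residual.** For an admissible set $K$, put $A=HL\sum_{x\in K}d_x/n_x$ and $B=\sum_{x\notin K}d_x|b_x|$. The bound $|e_x|\le|b_x|$ holds at every pair, with equality when $n_x=0$. By (4) and Cauchy–Schwarz,

$$
E_d\le B+C\sqrt{A(1+E_d)}+CA .
$$

Hence $E_d\le2B+C\sqrt A+CA$. Treating $A\le1$ and $A>1$ separately gives $\min\{1,E_d\}\le2B+C\sqrt A$. Minimizing over $K$, we obtain $H\min\{1,E_d\}\le C\Phi$ for every $d$.

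**Propagation.** Let $P^\pi$ be the state–action transition matrix of a policy $\pi$ in the target, and let $\pi^*$ be a deterministic optimal policy. From $Q_{\rm c}=r+e+\gamma PV$,

$$
Q_{\rm c}-Q^{\hat\pi}=(I-\gamma P^{\hat\pi})^{-1}e,\qquad Q^*-Q_{\rm c}\le-(I-\gamma P^{\pi^*})^{-1}e .
$$

Each coordinate of either left side is at most $H$, and at most $HE_d$ for the corresponding occupancy measure. It is therefore at most $C\Phi$.

Since $Q^{\hat\pi}\le Q^*$, both $\|Q_{\rm c}-Q^*\|_\infty$ and $\|Q^*-Q^{\hat\pi}\|_\infty$ are at most $C\Phi$. Adding $\|Q^k-Q_{\rm c}\|_\infty\le\gamma^kH$ finishes the proof. ∎
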